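\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{\,d\overleftarrow{B}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
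\numberwithin{equation}{section}

\begin{document}

\title{\bf A sharp well-posedness criterion for backward doubly stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study square integrable M-solutions of backward doubly stochastic Volterra integral equations whose generators are Lipschitz with deterministic, possibly singular, kernels. The kernels satisfy integrability conditions, and two of the drift kernels are small near the diagonal. Existence, uniqueness and stability are proved when two numbers are less than one: the essential supremum of the Lipschitz kernel of the noise coefficient in $Z(t,s)$, and the cone spectral radius of an explicit deterministic operator. If this condition fails, some equation with the same kernels has no M-solution. This converse is proved in every dimension $k\ge2$, and for $k=1$ when two further kernels are small near the diagonal, for instance bounded. For constant kernels, the restriction $\alpha<1/(T+2)$ of Shi, Wen and Xiong is replaced by $\alpha<1$, which answers their question, and the value $\alpha=1$ cannot be admitted.

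\medskip
\noindent{\bf Key words:} Backward doubly stochastic Volterra integral equations; M-solution; Singular kernel; Cone spectral radius; Nonexistence

\medskip
\noindent{\bf AMS subject classifications.} 60H20; 60H10; 45D05

\section{Introduction}

Fix $T>0$ and a complete probability space carrying independent standard Brownian motions $W$ and $B$ of dimensions $d$ and $l$. Let $\cF^W_t$ and $\cF^B_{t,T}$ be the completed $\sigma$-fields generated by the increments of $W$ on $[0,t]$ and of $B$ on $[t,T]$. Put
\[
\cF_t=\cF^W_t\vee\cF^B_{t,T},\qquad \Delta=\{(t,s):0\le t\le s\le T\}.
\]
Our subject is the $\R^k$-valued \emph{backward doubly stochastic Volterra integral equation} (BDSVIE)
\begin{equation}\label{eq}
\begin{split}
Y(t)=\psi(t)&+\int_t^Tf(t,s,Y(s),Z(t,s),Z(s,t))\,ds\\
&+\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\dB(s)-\int_t^TZ(t,s)\,dW(s),
\end{split}
\end{equation}
where $d\overleftarrow B$ denotes backward It\^o integration. The pair $(f,g)$, with arguments $(t,s,y,z,\zeta)$, is the \emph{generator}, and $\psi$ is the \emph{free term}. For an \emph{M-solution}, the values $Z(t,s)$ with $s<t$ are given by the martingale representation of $Y(t)$.

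For $g=0$ one obtains the backward stochastic Volterra integral equations studied by Lin \cite{Lin} and Yong \cite{Yong}. The notion of M-solution is due to Yong. Wang and Zheng \cite{WZ} proved well-posedness of these equations, in Hilbert spaces, for a large class of singular Lipschitz kernels.

If instead the data depend neither on $t$ nor on $\zeta$, then \eqref{eq} is a backward doubly stochastic differential equation. Pardoux and Peng \cite{PP} solved it when the Lipschitz constant of $g$ in $z$ is less than one. This corresponds to the parabolicity condition for stochastic PDEs \cite{KR}.

Shi, Wen and Xiong \cite[Theorem 3.3]{SWX} proved that \eqref{eq} has a unique M-solution if the increments of the generator satisfy
\begin{equation}\label{old}
|\hat f|^2\le c\,(|\hat y|^2+|\hat z|^2+|\hat\zeta|^2),\qquad
|\hat g|^2\le \alpha\,(|\hat y|^2+|\hat z|^2+|\hat\zeta|^2)
\end{equation}
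with $\alpha<1/(T+2)$. In their Remark 3.4 they raised the problem of reaching every $\alpha<1$. Wen and Shi \cite{WS} allow $\alpha<1/2$ for generators independent of $\zeta$, and require $\alpha<1/(T+8)$ for their symmetrical martingale solutions. The mean-field extension of Yang, Wu and Guo \cite{YWG} assumes $\alpha<1/(2(T+2))$. Other existence results are due to Owo \cite{Owo} and, under functional Lipschitz conditions, to \DJ or\dj evi\'c \cite{Dj}. We know of no earlier necessary and sufficient condition.

We work with the bounds
\begin{equation}\label{lip}
\begin{split}
|\hat f|&\le L_1(t,s)|\hat y|+L_2(t,s)|\hat z|+L_3(t,s)|\hat\zeta|,\\
|\hat g|^2&\le \lambda(t,s)|\hat y|^2+\alpha(t,s)|\hat z|^2+\beta(t,s)|\hat\zeta|^2 .
\end{split}
\end{equation}
The six kernels are deterministic and satisfy assumption (H1) of Section 3. That assumption admits all bounded kernels and the singular drift kernels of \cite{WZ}. Let $\rho(\lambda,\beta)$ be the cone spectral radius, on bounded nonnegative functions, of
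\begin{equation}\label{T}
(\cT_{\lambda,\beta}w)(s)=\int_0^s\lambda(t,s)w(t)\,dt+\esssup_{0<t<s}\beta(t,s)w(t).
\end{equation}
Our criterion is
\begin{equation}\label{C}
\|\alpha\|_\infty<1\quad\text{and}\quad\rho(e^{\Lambda}\lambda,e^{\Lambda}\beta)<1,
\qquad\text{where }\ \Lambda(t,s)=\int_t^s\frac{L_2(t,r)^2}{1-\alpha(t,r)}\,dr .
\end{equation}

Under (H1) we prove the following. First, \eqref{C} implies existence, uniqueness and stability of M-solutions in every dimension (Theorem \ref{main}). Second, if \eqref{C} fails, some equation satisfying \eqref{lip} has no M-solution (Theorem \ref{nec}). For $k\ge2$ this needs no further assumption. For $k=1$ we assume that $L_2$ and $\lambda$ are small near the diagonal. Third, when $L_2$ and $\lambda$ have this property, in particular when they are bounded, \eqref{C} reduces to
\begin{equation}\label{C0}
\|\alpha\|_\infty<1\quad\text{and}\quad
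\lim_{n\to\infty}\Big(\esssup_{t_0<t_1<\dots<t_n}\ \prod_{j=1}^n\beta(t_{j-1},t_j)\Big)^{1/n}<1 .
\end{equation}
Thus the exact range in \eqref{old} is $\alpha<1$, for every $T$ and in every dimension. Condition \eqref{C0} also shows that $Z(t,s)$ and $Z(s,t)$ play different roles: $\alpha$ is restricted on all of $\Delta$, whereas for a continuous $\beta$ only the diagonal values matter.

Several of our tools are known. Freezing $t$ to obtain a family of differential equations follows \cite{Yong,SWX}. Exponential weights built from the Lipschitz coefficients appear in El Karoui and Huang \cite{EH}, and for Volterra equations in Wang and Shi \cite{WaS}. Smallness on the blocks of a partition is classical \cite[Chapter 9]{GLS} and is used in \cite{WZ}. The cone spectral radius goes back to Bonsall \cite{Bon}; see \cite{MN} for operators of max type. Hamaguchi \cite{Ham} studied linear backward Volterra equations through iterated martingale representations. The main new steps are a weight obtained from \eqref{T}, which avoids any loss in the energy estimate, and the construction of equations showing that this estimate cannot be improved.

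Section 2 contains the notation and three lemmas. Section 3 proves well-posedness of BDSVIEs and of their forward counterparts. Section 4 proves necessity and gives examples.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the Lebesgue measure of a set, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. All processes are jointly measurable. Stochastic integrals and martingale representations that depend on a parameter are taken in jointly measurable versions. A process $X$ is \emph{$\bF$-measurable} if $X(s)$ is $\cF_s$-measurable for a.e.\ $s$. We use the following spaces of square integrable processes:
\begin{itemize}
\item $L^2_{\cF_T}$: the $\R^k$-valued $\psi$ on $[0,T]$ with $\psi(t)$ measurable for $\cF_T=\cF^W_T$;
\item $L^2_{\bF}$: the $\R^k$-valued $\bF$-measurable processes on $[0,T]$;
\item $\cH^2$: the pairs $(Y,Z)$ with $Y\in L^2_\bF$, with $Z$ an $\R^{k\times d}$-valued process on $[0,T]^2$ such that $Z(t,\cdot)$ is $\bF$-measurable for a.e.\ $t$, and with
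\[
\|(Y,Z)\|^2_{\cH^2}=\E\int_0^T|Y(t)|^2dt+\E\int_0^T\!\!\int_0^T|Z(t,s)|^2ds\,dt<\infty .
\]
\end{itemize}
The process $W$ is a Brownian motion for the filtration $\cG_t=\cF^W_t\vee\cF^B_{0,T}$. Let $\cM^2$ be the closed subspace of $\cH^2$ defined by
\begin{equation}\label{M}
Y(t)=\E[Y(t)\,|\,\cG_0]+\int_0^tZ(t,s)\,dW(s)\qquad\text{for a.e. }t .
\end{equation}

\begin{definition}
An \emph{M-solution} of \eqref{eq} is a pair in $\cM^2$ that satisfies \eqref{eq} for a.e.\ $t$.
\end{definition}

This agrees with \cite{SWX}, since $\E[Y(t)|\cG_S]=\E[Y(t)|\cF_S]$ for $S\le t$. Given $Y\in L^2_\bF$, martingale representation yields a unique $Z(t,s)$, $s<t$, satisfying \eqref{M}. It is measurable for $\cF^W_s\vee\cF^B_{t,T}\subset\cF_s\cap\cF_t$. In particular, the arguments of $f$ and $g$ in \eqref{eq} are $\cF_s$-measurable. Every pair in $\cM^2$ satisfies
\begin{equation}\label{bessel}
\int_0^s\E|Z(s,t)|^2dt\le\E|Y(s)|^2\qquad\text{for a.e. }s .
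\end{equation}

The first lemma is essentially due to Pardoux and Peng.

\begin{lemma}\label{simple}
Fix $t<T$. Let $\xi$ be square integrable and $\cF_T$-measurable. Let $F,G$ be $\bF$-measurable with $\E(\int_t^T|F|ds)^2+\E\int_t^T|G|^2ds<\infty$. Then there is a square integrable $\bF$-measurable pair $(\eta,z)$, with $\eta(r)$ being $\cF_r$-measurable for every $r$, such that
\begin{equation}\label{bdsde}
\eta(r)+\int_r^Tz\,dW=\xi+\int_r^TF\,ds+\int_r^TG\dB,\qquad t\le r\le T .
\end{equation}
The two terms on the left are orthogonal, so the equation for $r=t$ determines $\eta(t)$ and $z$. If $\int_t^T\|F(s)\|_2ds<\infty$, then
\begin{equation}\label{energy}
\E|\eta(r)|^2+\E\int_r^T|z|^2ds=\E|\xi|^2+\E\int_r^T\big(2\langle\eta,F\rangle+|G|^2\big)ds .
\end{equation}
\end{lemma}

\begin{proof}
Orthogonality holds because $\eta(r)$ is $\cG_r$-measurable. For square integrable $F$, existence and \eqref{energy} are given by \cite[Proposition 1.2 and Lemma 1.3]{PP}. In general, let $(\eta_n,z_n)$ correspond to $F_n=F\one_{\{|F|\le n\}}$. By orthogonality,
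\[
\E|\eta_n(r)-\eta_m(r)|^2+\E\int_r^T|z_n-z_m|^2ds\le\E\Big(\int_t^T|F_n-F_m|ds\Big)^2\longrightarrow0
\]
uniformly in $r$. We can therefore pass to the limit in \eqref{bdsde}. Under the additional assumption, $\int_t^T\|F_n-F\|_2ds\to0$, and we can pass to the limit in \eqref{energy} as well.
\end{proof}

\begin{lemma}\label{key}
In Lemma \ref{simple} let $\xi=0$ and $|F|\le\ell|V|+\varphi$. Here $\ell\in L^2(t,T)$ is deterministic and nonnegative, $V$ is square integrable, and $\int_t^T\|\varphi\|_2ds<\infty$. Let $\epsilon$ be a positive Borel function, bounded and bounded away from zero, and set $a(r)=\int_t^r\ell^2/\epsilon\,ds$. Then
\[
\Big(\E|\eta(t)|^2+\int_t^Te^{a}\,\E|z|^2ds\Big)^{1/2}\le\sqrt Q+2P,
\]
where $Q=\int_t^Te^{a}(\epsilon\,\E|V|^2+\E|G|^2)\,ds$ and $P=\int_t^Te^{a/2}\|\varphi\|_2\,ds$.
\end{lemma}

\begin{proof}
By \eqref{energy}, $u=\E|\eta|^2$ is absolutely continuous. Moreover,
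\[
2\E\langle\eta,F\rangle\le a'u+\epsilon\,\E|V|^2+2\sqrt u\,\|\varphi\|_2 .
\]
Put $S=\max_{[t,T]}\sqrt{e^au}$. Integrating the derivative of $e^au$ gives
\[
e^{a(r)}u(r)+\int_r^Te^a\,\E|z|^2ds\le Q+2PS,\qquad t\le r\le T .
\]
Hence $S^2\le Q+2PS$, so $S\le\sqrt Q+2P$ and $Q+2PS\le(\sqrt Q+2P)^2$. Now take $r=t$.
\end{proof}

A \emph{kernel} is a Borel function $K:\Delta\to[0,\infty)$. Let $\|K\|_{\rm op}$ be the norm of the operator $h\mapsto\int_\cdot^TK(\cdot,s)h(s)ds$ on $L^2(0,T)$, and let
\[
\|K\|_{\rm r}=\esssup_t\Big(\int_t^TK(t,s)^2ds\Big)^{1/2},\qquad
\|K\|_{\rm c}=\esssup_s\int_0^sK(t,s)\,dt .
\]
For a partition $\pi$ of $[0,T]$ into consecutive intervals $I_1,\dots,I_N$, put $K_\pi=K\sum_j\one_{I_j\times I_j}$. We call $K$ \emph{diagonally small} for a norm if its norm is finite and the infimum over $\pi$ of the norm of $K_\pi$ is zero. Refining $\pi$ decreases $K_\pi$, so one partition can serve finitely many kernels. Bounded kernels are diagonally small for all three norms above. A kernel $h(s-t)$ is diagonally small for $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm c}$ if $h\in L^1(0,T)$, and for $\|\cdot\|_{\rm r}$ if $h\in L^2(0,T)$.

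For $R\ge1$ let $\phi_{\pi,R}$ be the nondecreasing function equal to $R^j$ on $I_j$. On $\Delta$,
\begin{equation}\label{stair}
\phi_{\pi,R}(t)K(t,s)\le\phi_{\pi,R}(s)\,(K_\pi+R^{-1}K)(t,s).
\end{equation}

Suppose $\|\lambda\|_{\rm c}+\|\beta\|_\infty<\infty$. The operator $\cT=\cT_{\lambda,\beta}$ in \eqref{T} maps the nonnegative cone of $L^\infty(0,T)$ into itself; measurability of $\cT w$ follows from Fubini's theorem. It is monotone, positively homogeneous and subadditive. It also commutes with increasing sequential limits in $(\lambda,\beta,w)$. The sequence $\|\cT^n1\|_\infty$ is submultiplicative, so we may define
\[
\rho(\lambda,\beta)=\lim_{n\to\infty}\|\cT^n1\|_\infty^{1/n},\qquad
\rho_I(\lambda,\beta)=\rho(\lambda\one_{I\times I},\beta\one_{I\times I})\quad\text{for an interval }I .
\]
The radius $\rho$ is monotone in the kernels, and $\rho(c\lambda,c\beta)=c\rho(\lambda,\beta)$ for $c\ge0$. By iterating essential suprema one sees that $\rho(0,\beta)$ is the limit in \eqref{C0}.

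\begin{lemma}\label{radius}
Let $\|\lambda\|_{\rm c}+\|\beta\|_\infty<\infty$ and $\rho=\rho(\lambda,\beta)$.
\begin{itemize}
\item[\rm(i)] If $\theta>\rho$, there is a bounded $w\ge1$ with $\cT w\le\theta w$. Conversely, the existence of such a $w$ implies $\rho\le\theta$. In particular, $\rho<1$ if $w=1+\cT w$ has a bounded nonnegative solution.
\item[\rm(ii)] For every partition $\pi$, $\rho=\rho(\lambda_\pi,\beta_\pi)=\max_j\rho_{I_j}(\lambda,\beta)$.
\item[\rm(iii)] If $\lambda$ is diagonally small for $\|\cdot\|_{\rm c}$, then $\rho=\rho(0,\beta)$.
\item[\rm(iv)] If a kernel $A$ is diagonally small for $\|\cdot\|_\infty$, then $\rho(e^A\lambda,e^A\beta)=\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $w=\sum_{n\ge0}\theta^{-n}\cT^n1$. Conversely, $\cT^n1\le\cT^nw\le\theta^nw$. If $w=1+\cT w$, then $w\ge1$ and $\cT w\le(1-1/\|w\|_\infty)w$.

(ii) By monotonicity, $\rho\ge\rho(\lambda_\pi,\beta_\pi)\ge\max_j\rho_{I_j}$. Let $\theta>\max_j\rho_{I_j}$. Apply (i) on each $I_j$ and paste the resulting functions. This gives a bounded $w\ge1$ with $\cT_{\lambda_\pi,\beta_\pi}w\le\theta w$. With $\phi=\phi_{\pi,R}$, \eqref{stair} yields
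\[
\cT(\phi w)\le\phi\,\big(\cT_{\lambda_\pi,\beta_\pi}w+R^{-1}\cT w\big)\le\big(\theta+R^{-1}\|\cT w\|_\infty\big)\phi w .
\]
Apply (i) and let $R\to\infty$ to get $\rho\le\theta$.

(iii) Let $\theta>\rho(0,\beta)$ and choose $w$ as in (i) for $(0,\beta)$. Then $\cT_{\lambda_\pi,\beta_\pi}w\le(\theta+\|w\|_\infty\|\lambda_\pi\|_{\rm c})w$. By (i) and (ii), taking the infimum over $\pi$ gives $\rho\le\theta$. The reverse inequality is monotonicity.

(iv) By (ii), $\rho\le\rho(e^A\lambda,e^A\beta)\le e^{\|A_\pi\|_\infty}\rho$ for every $\pi$.
\end{proof}

\section{Well-posedness}

\subsection{The backward equation}

We separate the assumptions on the kernels from those on the generator.

\begin{itemize}
\item[\bf(H1)] The kernel $L_1$ is diagonally small for $\|\cdot\|_{\rm op}$, the kernel $L_3$ is diagonally small for $\|\cdot\|_{\rm r}$, and
\[
\|L_2\|_{\rm r}+\|\lambda\|_{\rm c}+\|\alpha\|_\infty+\|\beta\|_\infty<\infty .
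\]
\item[\bf(H2)] The maps $f$ and $g$, defined on $\Omega\times\Delta\times\R^k\times\R^{k\times d}\times\R^{k\times d}$ with values in $\R^k$ and $\R^{k\times l}$, are jointly measurable, and $\cF_s$-measurable for fixed $(t,s,y,z,\zeta)$. For a.e.\ $(\omega,t,s)$, the bounds \eqref{lip} hold for any two triples $(y,z,\zeta)$ and $(y',z',\zeta')$, where hats denote differences of arguments and of values. The processes $f_0=f(\cdot,\cdot,0,0,0)$ and $g_0=g(\cdot,\cdot,0,0,0)$ satisfy
\[
\E\int_0^T\Big[\Big(\int_t^T|f_0(t,s)|ds\Big)^2+\int_t^T|g_0(t,s)|^2ds\Big]dt<\infty .
\]
\end{itemize}

The conditions on $L_2$ and $L_3$ are those of \cite{WZ}. The condition $L_1\in L^2(\Delta)$ used there implies ours, because the Hilbert--Schmidt norm dominates the operator norm. We admit free terms in the sum $L^2_{\cF_T}+L^2_\bF$, which is needed for the forward equation.

\begin{theorem}\label{main}
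Assume {\rm(H1)}, {\rm(H2)} and \eqref{C}. For every $\psi\in L^2_{\cF_T}+L^2_\bF$, equation \eqref{eq} has a unique M-solution $(Y,Z)$. Let $(Y',Z')$ be the M-solution for other data $(\psi',f',g')$ satisfying the same assumptions. Then
\begin{equation}\label{stab}
\|(Y-Y',Z-Z')\|^2_{\cH^2}\le C\,\E\int_0^T\Big[|\psi-\psi'|^2+\Big(\int_t^T|f-f'|\,ds\Big)^2+\int_t^T|g-g'|^2ds\Big]dt .
\end{equation}
Here $f-f'$ and $g-g'$ are evaluated at $(t,s,Y'(s),Z'(t,s),Z'(s,t))$, and $C$ depends only on the six kernels. The choice $(\psi',f',g')=0$ bounds $(Y,Z)$ in terms of $(\psi,f_0,g_0)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the solution map.} For $(y,z)\in\cM^2$ and bounded $w\ge0$, Fubini's theorem and \eqref{bessel} give
\begin{equation}\label{dual}
\int_0^Tw(t)\int_t^T\big(\lambda(t,s)\E|y(s)|^2+\beta(t,s)\E|z(s,t)|^2\big)ds\,dt
\le\int_0^T(\cT_{\lambda,\beta}w)(s)\,\E|y(s)|^2ds .
\end{equation}
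Let $F(t,s)$ and $G(t,s)$ be the values of $f$ and $g$ at $(t,s,y(s),z(t,s),z(s,t))$. They are $\cF_s$-measurable. By (H2) and \eqref{dual} with $w=1$, the process $G$ is square integrable. Also,
\begin{align*}
\int_t^T\|F-f_0\|_2\,ds\le{}&\int_t^TL_1(t,s)\|y(s)\|_2\,ds+\|L_2\|_{\rm r}\Big(\int_t^T\E|z(t,s)|^2ds\Big)^{1/2}\\
&+\|L_3\|_{\rm r}\Big(\int_t^T\E|z(s,t)|^2ds\Big)^{1/2},
\end{align*}
and the right side belongs to $L^2(0,T)$.

For a.e.\ $t$ apply Lemma \ref{simple} with the $L^2_{\cF_T}$-part of $\psi(t)$ as terminal value, and add the $L^2_\bF$-part to $\eta(t)$. This gives the unique $Y(t)$ and $Z(t,s)$, $s\ge t$, with
\begin{equation}\label{frozen}
Y(t)+\int_t^TZ(t,s)\,dW(s)=\psi(t)+\int_t^TF(t,s)\,ds+\int_t^TG(t,s)\dB(s).
\end{equation}
Define $Z(t,s)$ for $s<t$ by \eqref{M}. By orthogonality and \eqref{bessel}, $\Gamma(y,z):=(Y,Z)$ belongs to $\cM^2$. The M-solutions are exactly the fixed points of $\Gamma$.

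\emph{Step 2: the norm.} The kernel $\Lambda$ is essentially bounded. For $\sigma\in(0,1)$ put $A=\Lambda/\sigma$. Since
\[
\rho(e^A\lambda,e^A\beta)\le e^{(1/\sigma-1)\|\Lambda\|_\infty}\rho(e^\Lambda\lambda,e^\Lambda\beta),
\]
we can fix $\sigma$ so that the left side is less than one. Next fix $\theta<1$ with
\[
\theta>\rho(e^A\lambda,e^A\beta),\qquad\theta\ge1-(1-\sigma)(1-\|\alpha\|_\infty).
\]
Write $\cT_A=\cT_{e^A\lambda,e^A\beta}$. Lemma \ref{radius}(i) provides a bounded $w\ge1$ with $\cT_Aw\le\theta w$. Let $\phi=\phi_{\pi,R}$, with $\pi$ and $R$ to be chosen last, and put $v=\phi w$. As $\phi$ is nondecreasing,
\begin{equation}\label{super}
\cT_Av\le\phi\,\cT_Aw\le\theta v .
\end{equation}
By \eqref{bessel}, an equivalent norm on $\cM^2$ is defined by
\[
\|(y,z)\|_*^2=\int_0^Tv(t)\Big(\E|y(t)|^2+\int_t^Te^{A(t,s)}\E|z(t,s)|^2ds\Big)dt .
\]

\emph{Step 3: contraction.} Let $(\hat y,\hat z)$ be the difference of two elements of $\cM^2$, and $(\hat Y,\hat Z)$ the difference of their images under $\Gamma$. For a.e.\ $t$ apply Lemma \ref{key} with
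\[
\ell=L_2(t,\cdot),\quad V=\hat z(t,\cdot),\quad\epsilon=\sigma(1-\alpha(t,\cdot)),\quad
\varphi(s)=L_1(t,s)|\hat y(s)|+L_3(t,s)|\hat z(s,t)| .
\]
Then $a=A(t,\cdot)$. Denote the quantities in that lemma by $Q(t)$ and $P(t)$. Minkowski's inequality gives
\begin{equation}\label{mink}
\|(\hat Y,\hat Z)\|_*\le\Big(\int_0^TvQ\,dt\Big)^{1/2}+2\Big(\int_0^TvP^2dt\Big)^{1/2}.
\end{equation}
Since $\epsilon+\alpha\le\theta$,
\[
Q(t)\le\int_t^Te^{A(t,s)}\big(\theta\,\E|\hat z(t,s)|^2+\lambda(t,s)\E|\hat y(s)|^2+\beta(t,s)\E|\hat z(s,t)|^2\big)ds .
\]
Using \eqref{dual} for the kernels $(e^A\lambda,e^A\beta)$ and then \eqref{super}, we obtain
\begin{equation}\label{Qest}
\int_0^TvQ\,dt\le\theta\,\|(\hat y,\hat z)\|_*^2 .
\end{equation}

To estimate $P$, put $C_0^2=\|w\|_\infty e^{\|A\|_\infty}$ and $K_j=(L_j)_\pi+R^{-1/2}L_j$ for $j=1,3$. Inequality \eqref{stair}, with $\sqrt R$ in place of $R$, and the bounds $\phi\le v\le\|w\|_\infty\phi$ imply
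\[
\sqrt{v(t)}\,P(t)\le C_0\int_t^T\sqrt{v(s)}\,\big(K_1(t,s)\|\hat y(s)\|_2+K_3(t,s)\|\hat z(s,t)\|_2\big)ds .
\]
We bound the first term by the operator norm, and the second by the Cauchy--Schwarz inequality and \eqref{bessel}. This yields
\begin{equation}\label{Pest}
\Big(\int_0^TvP^2dt\Big)^{1/2}\le C_0\big(\|K_1\|_{\rm op}+\|K_3\|_{\rm r}\big)\Big(\int_0^Tv\,\E|\hat y|^2ds\Big)^{1/2}.
\end{equation}
Neither $\theta$ nor $C_0$ depends on $\pi$ or $R$. By (H1) we may choose $\pi$ and $R$ so that
\[
q:=\sqrt\theta+2C_0\big(\|K_1\|_{\rm op}+\|K_3\|_{\rm r}\big)<1 .
\]
By \eqref{mink}--\eqref{Pest}, $\Gamma$ is a contraction with constant $q$. Existence and uniqueness follow.

\emph{Step 4: stability.} Let $X=(Y,Z)$ and $X'=(Y',Z')$, and let $\Gamma'$ be the map for the primed data. Then
\[
\|X-X'\|_*\le q\|X-X'\|_*+\|\Gamma X'-\Gamma'X'\|_* .
\]
The pair $\Gamma X'-\Gamma'X'$ solves \eqref{frozen} with data $\psi-\psi'$, $f-f'$ and $g-g'$. Orthogonality and the equivalence of the norms give \eqref{stab}.
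\end{proof}

The criterion simplifies under the following assumption, which holds for bounded kernels.
\begin{itemize}
\item[\bf(H3)] The kernel $L_2$ is diagonally small for $\|\cdot\|_{\rm r}$, and $\lambda$ is diagonally small for $\|\cdot\|_{\rm c}$.
\end{itemize}

\begin{corollary}\label{cor}
Under {\rm(H1)} and {\rm(H3)}, conditions \eqref{C} and \eqref{C0} are equivalent. In particular, if all six kernels are constant, Theorem \ref{main} applies whenever $\alpha<1$ and $\beta<1$, with no restriction on $L_1,L_2,L_3,\lambda$ or $T$. This includes \eqref{old} for every $\alpha<1$.
\end{corollary}

\begin{proof}
If $\|\alpha\|_\infty<1$, then $\|\Lambda_\pi\|_\infty\le\|(L_2)_\pi\|_{\rm r}^2/(1-\|\alpha\|_\infty)$. Parts (iv) and (iii) of Lemma \ref{radius} give $\rho(e^\Lambda\lambda,e^\Lambda\beta)=\rho(\lambda,\beta)=\rho(0,\beta)$. For constant $\beta$ this number equals $\beta$.
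\end{proof}

\subsection{The forward equation}

The forward equation considered in \cite{SWX} is
\begin{equation}\label{fwd}
\begin{split}
P(t)=\varphi(t)&+\int_0^tb(t,s,P(s),Q(t,s),Q(s,t))\,ds\\
&+\int_0^t\sigma(t,s,P(s),Q(t,s),Q(s,t))\,dW(s)-\int_0^tQ(t,s)\dB(s).
\end{split}
\end{equation}
An M-solution is a solution in $\cH^2$, with $l$ in place of $d$, for which
$P(t)=\E[P(t)|\cF_T]+\int_t^TQ(t,s)\dB(s)$ for a.e.\ $t$. Put $\widetilde W(r)=B(T)-B(T-r)$ and $\widetilde B(r)=W(T)-W(T-r)$. The $\sigma$-fields associated with $(\widetilde W,\widetilde B)$ are $\widetilde\cF_r=\cF_{T-r}$.

\begin{theorem}
Suppose that $b(T-t,T-s,\cdot)$ and $\sigma(T-t,T-s,\cdot)$ satisfy {\rm(H2)} relative to $(\widetilde W,\widetilde B)$, with kernels satisfying {\rm(H1)} and \eqref{C}. Then \eqref{fwd} has a unique M-solution for every $\varphi\in L^2_\bF$.
\end{theorem}

\begin{proof}
The substitution $s\mapsto T-s$ turns backward $B$-integrals into forward $\widetilde W$-integrals, and forward $W$-integrals into backward $\widetilde B$-integrals. This is immediate for step integrands and extends by isometry. Hence $(P,Q)$ is an M-solution of \eqref{fwd} if and only if $(P(T-t),Q(T-t,T-s))$ is an M-solution of \eqref{eq} for $(\widetilde W,\widetilde B)$, with the reversed generator and the free term $\varphi(T-t)$. The latter is $\widetilde\cF_t$-measurable, so Theorem \ref{main} applies.
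\end{proof}

In particular, existence and uniqueness in \cite[Theorem 3.7]{SWX} hold for every $\alpha<1$.

\section{Necessity of the criterion}

\begin{theorem}\label{nec}
Let the six kernels satisfy {\rm(H1)}, and suppose that $k\ge2$ or that {\rm(H3)} holds. If \eqref{C} fails, then there are a generator satisfying {\rm(H2)}, with $f_0=g_0=0$, and a free term $\psi\in L^2_{\cF_T}$ for which \eqref{eq} has no M-solution. Under {\rm(H3)} one can take $f=0$ and $g$ linear and deterministic.
\end{theorem}

The proof rests on three constructions. They use only the first components of $W$ and $B$, and only the first one or two coordinates of $\R^k$. The generators ignore all other entries of their arguments, and all other entries of $f,g,\psi$ are zero. We therefore use scalar notation; the arguments are valid for all $d,l\ge1$. After setting the kernels to zero on null sets, we may assume that the essential bounds in (H1) hold everywhere.

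We shall need a product rule. Let $X$ be an $(\cF^W_r)$-adapted It\^o process with $dX=x_1\,dr+x_2\,dW$. Let $\xi(r)=\xi(T)+\int_r^Tb\,ds+\int_r^T\gamma\dB$ be adapted to $(\cF^B_{r,T})$. Then
\begin{equation}\label{prod}
X(t)\xi(t)=X(T)\xi(T)+\int_t^T(Xb-x_1\xi)\,ds+\int_t^TX\gamma\dB-\int_t^Tx_2\xi\,dW .
\end{equation}
Indeed, the increment of $X\xi$ over $[r,r']$ is $\xi(r')(X(r')-X(r))+X(r)(\xi(r')-\xi(r))$. By independence, the factors $\xi(r')$ and $X(r)$ can be moved inside the respective stochastic integrals. Summing over a partition and letting its mesh tend to zero gives \eqref{prod}, by continuity of $X$ and $\xi$.

\subsection{Two linear equations}

The first construction is the familiar test of stochastic parabolicity on exponentials.

\begin{proposition}\label{pa}
If $\|\alpha\|_\infty\ge1$, there are a kernel $a\le\sqrt\alpha$ and $\psi\in L^2_{\cF_T}$ such that \eqref{eq} with $f=0$ and $g=a(t,s)z$ has no M-solution.
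\end{proposition}

\begin{proof}
For $n\ge1$ let $A_n(t)=\{s\in(t,T):\alpha(t,s)>1-1/n\}$. The set of $t$ with $|A_n(t)|>0$ has positive measure. Choose Borel subsets $E_n'$ of these sets with $0<|E'_{n+1}|\le|E'_n|/3$. The sets $E_n=E'_n\setminus\bigcup_{m>n}E'_m$ are disjoint and have positive measure.

Set $a(t,\cdot)=0$ and $\psi(t)=0$ for $t\notin\bigcup_nE_n$. For $t\in E_n$ set
\[
a(t,\cdot)=\sqrt{1-1/n}\;\one_{A_n(t)},\qquad
\vartheta=\sqrt{n/|A_n(t)|}\;\one_{A_n(t)},\qquad c_n^2=\frac{e^{-n}}{n^2|E_n|},
\]
\[
\eta(t,r)=c_n\exp\Big(\int_t^r\vartheta\,dW-\frac12\int_t^r\vartheta^2ds\Big)
\exp\Big(\int_r^Ta\vartheta\dB-\frac12\int_r^Ta^2\vartheta^2ds\Big),
\]
and $\psi(t)=\eta(t,T)$. Then $\psi(t)$ is $\cF_T$-measurable and $\E\int_0^T\psi^2dt=\sum_nn^{-2}<\infty$.

For fixed $t\in E_n$, \eqref{prod} shows that $Y(t)=\eta(t,t)$ and $Z(t,s)=\vartheta(s)\eta(t,s)$, $s\ge t$, solve \eqref{eq} at time $t$. There is no other square integrable solution at that time, since a difference of two solutions satisfies
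\[
\E|\hat Y(t)|^2+\E\int_t^T|\hat Z(t,s)|^2ds\le(1-1/n)\,\E\int_t^T|\hat Z(t,s)|^2ds .
\]
Thus an M-solution would satisfy, for a.e.\ $t\in E_n$,
\[
\E\int_t^T|Z(t,s)|^2ds=c_n^2\int_0^ne^{u+(1-1/n)(n-u)}du=\frac{1-e^{-1}}{n|E_n|}.
\]
Integrating over $E_n$ and summing over $n$ contradicts the square integrability of $Z$.
\end{proof}

\begin{proposition}\label{pb}
If $\beta$ is bounded and $\rho(0,\beta)\ge1$, there is $\psi\in L^2_{\cF_T}$ such that \eqref{eq} with $f=0$ and $g=\sqrt{\beta(t,s)}\,\zeta$ has no M-solution.
\end{proposition}

\begin{proof}
For $Y\in L^2_\bF$, with $Z$ given by \eqref{M}, define
\[
(\cK Y)(t)=\int_t^T\sqrt{\beta(t,s)}\,Z(s,t)\dB(s).
\]
This variable is $\cF_t$-measurable, because $Z(s,t)$ is measurable for $\cF^W_t\vee\cF^B_{s,T}$. By \eqref{bessel}, $\cK$ is a bounded linear operator on $L^2_\bF$. We take $\psi(t)$ to be $\cF^W_t$-measurable. Conditioning on $\cG_t$ then shows that \eqref{eq} is equivalent to $Y=\psi+\cK Y$ together with $Z=0$ on $\Delta$.

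Let $\mathcal C_j$ consist of those $Y\in L^2_\bF$ for which $Y(t)$ lies, for a.e.\ $t$, in the tensor product of $L^2(\cF^W_t)$ with the $j$-th Wiener chaos of $B$ on $[t,T]$. Then $L^2_\bF=\bigoplus_{j\ge0}\mathcal C_j$. Martingale representation with respect to $W$ preserves the order of the chaos in $B$, and backward integration raises it by one. So $\cK\mathcal C_j\subset\mathcal C_{j+1}$. Since $\psi\in\mathcal C_0$, the component of a solution in $\mathcal C_j$ must be $\cK^j\psi$. Consequently an M-solution exists if and only if $\sum_j\|\cK^j\psi\|^2<\infty$, where the norm is that of $L^2_\bF$.

We compute this sum. Let $S_n=\{0<x_0<\dots<x_n<T\}$. For $h\in L^2(S_n)$ and $0\le m\le n$, let $I_m[h](t)$ be the iterated integral of $h$ in which $x_m=t$ is fixed, the variables $x_0,\dots,x_{m-1}$ are integrated against $W$, and $x_{m+1},\dots,x_n$ are integrated backward against $B$. Then $\|I_m[h]\|=\|h\|_{L^2(S_n)}$. For $m\ge1$, the integrand at time $t$ in the representation of $I_m[h](s)$ is obtained by also fixing $x_{m-1}=t$. Hence
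\[
\cK I_m[h]=I_{m-1}\big[h\sqrt{\beta(x_{m-1},x_m)}\,\big]\quad(m\ge1),\qquad \cK I_0[h]=0 .
\]
Take $\psi=\sum_nI_n[h_n]$, where $h_n\in L^2(S_n)$ and $\sum_n\|h_n\|^2<\infty$. For fixed $j$, the nonzero terms $\cK^jI_n[h_n]$ have different orders in $W$, so they are orthogonal. Therefore
\begin{equation}\label{chaos}
\sum_{j\ge0}\|\cK^j\psi\|^2=\sum_{n\ge0}\int_{S_n}h_n^2\,b_n\,dx,\qquad
b_n(x)=\sum_{j=0}^n\ \prod_{m=n-j+1}^n\beta(x_{m-1},x_m).
\end{equation}

We have $b_0=1$ and $b_n=1+\beta(x_{n-1},x_n)\,b_{n-1}(x_0,\dots,x_{n-1})$. Let $w_n(s)$ be the essential supremum of $b_n$ over $x_0,\dots,x_{n-1}$ when $x_n=s$. Then $w_0=1$ and $w_n=1+\cT_{0,\beta}w_{n-1}$, so the sequence $(w_n)$ increases. If it were uniformly bounded, its limit would solve $w=1+\cT_{0,\beta}w$, and Lemma \ref{radius}(i) would give $\rho(0,\beta)<1$.

Hence there are $n_1<n_2<\cdots$ with $\|b_{n_i}\|_\infty>i$. Choose $h_{n_i}$ supported in $\{b_{n_i}>i\}$ with $\|h_{n_i}\|^2=i^{-2}$, and let all other $h_n$ vanish. The sum in \eqref{chaos} is then infinite.
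\end{proof}

\subsection{Systems}

It remains to treat the joint effect of $L_2,\lambda,\alpha$ and $\beta$. We first replace the supremum in \eqref{T} by an integral against a density $\mu$.

\begin{lemma}\label{blocks}
Assume {\rm(H1)}, $\|\alpha\|_\infty<1$ and $\rho(e^\Lambda\lambda,e^\Lambda\beta)\ge1$. There are pairwise disjoint compact intervals $J_n\subset(0,T)$, $n\ge1$, with the following property. For each $n$ there are $\delta\in(0,1)$, a kernel $\mu$ with $\int_0^s\mu(t,s)dt=1-\delta$ for all $s>0$, and nonnegative integrable functions $p,m$ vanishing outside $J_n$, such that $\int p\,dt=1$, $\int m\,dt\ge4^n$, and
\begin{equation}\label{meq}
m(t)=p(t)+\int_t^T\big[e^\Lambda(\lambda+\beta\mu)\one_D\big](t,s)\,m(s)\,ds\quad\text{a.e.},
\end{equation}
where $D=\{(t,s)\in J_n^2:s-t\ge\delta\}$.
\end{lemma}

\begin{proof}
Write $\rho_I=\rho_I(e^\Lambda\lambda,e^\Lambda\beta)$. We first show that every open interval $I=(a,b)$ with $\rho_I\ge1$ contains a compact interval with the required property for a given $n$.

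For small $\delta>0$ let $J=[a+\delta,b-\delta]$, let $D$ be the corresponding set, and let $\cT_\delta$ be the operator with kernels $(e^\Lambda\lambda\one_D,e^\Lambda\beta\one_D)$. The value $(\cT_\delta w)(s)$ depends only on $w$ restricted to $[0,s-\delta]$. Hence Picard iteration, started at $1$, reaches after finitely many steps a bounded solution of
\[
w_\delta=1+(1-\delta)^2\,\cT_\delta w_\delta .
\]
The functions $w_\delta$ increase as $\delta\downarrow0$. If they were uniformly bounded, their limit would solve $w=1+\cT w$ for the kernels restricted to $I\times I$. Lemma \ref{radius}(i) would then give $\rho_I<1$. So we can fix $\delta$ such that $w=w_\delta$ satisfies $\|w\|_\infty>4^n$. Let $p$ be the uniform probability density on $\{w>4^n\}$. This set lies in $J$, because $w=1$ outside $J$.

Put $h(t,s)=[e^\Lambda\beta\one_D](t,s)w(t)$ and $H(s)=\esssup_{0<t<s}h(t,s)$. For $s>0$ the set
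\[
E_s=\{t\in(0,s):h(t,s)\ge(1-\delta)H(s)\}
\]
has positive measure. Define the Borel kernels
\[
\mu(t,s)=(1-\delta)\one_{E_s}(t)/|E_s|,\qquad \kappa=e^\Lambda(\lambda+\beta\mu)\one_D .
\]
Since $\int_0^sh(t,s)\mu(t,s)dt\ge(1-\delta)^2H(s)$, we have
\begin{equation}\label{sub}
\int_0^s\kappa(t,s)w(t)\,dt\ge w(s)-1 .
\end{equation}
As $\|\kappa\|_{\rm c}<\infty$, the integral operator in \eqref{meq} is bounded on $L^1(0,T)$. It is also nilpotent. Thus \eqref{meq} has a nonnegative integrable solution $m$, which vanishes outside $J$. Multiply \eqref{meq} by $w$, integrate, and use \eqref{sub}:
\[
\int wm\,dt\ge\int wp\,dt+\int(w-1)m\,dt .
\]
Hence $\int m\,dt\ge\int wp\,dt\ge4^n$.

It remains to make the intervals disjoint. By Lemma \ref{radius}(ii) and bisection, there are nested closed intervals with $\rho_I\ge1$ shrinking to a point $t^*$. Splitting them at $t^*$ and using Lemma \ref{radius}(ii) again, we obtain arbitrarily short open intervals $I$ with endpoint $t^*$ and $\rho_I\ge1$. If $J_1,\dots,J_{n-1}$ are compact and do not contain $t^*$, one of these intervals misses them all. Choose $J_n$ inside it.
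\end{proof}

We now construct solutions whose second moment is $m$. They depend on $W$ only through a complex phase, which is why two coordinates are needed.

\begin{proposition}\label{pc}
Under the assumptions of Lemma \ref{blocks}, let $k\ge2$. There are a generator satisfying {\rm(H2)}, with $f_0=g_0=0$, and $\psi\in L^2_{\cF_T}$ for which \eqref{eq} has no M-solution.
\end{proposition}

\begin{proof}
Identify the first two coordinates of $\R^k$ with $\mathbb C$. In Steps 1--3 we fix $n$ and take $J=J_n$, $\delta$, $D$, $\mu$, $p$ and $m$ from Lemma \ref{blocks}.

\emph{Step 1: an equation on one interval.} For $t\in J$ define
\[
\vartheta(t,r)=\Big(\frac{\mu(r,t)}{1-\int_r^t\mu(u,t)\,du}\Big)^{1/2}\quad(r<t),\qquad
\vartheta(t,r)=\frac{L_2(t,r)}{1-\alpha(t,r)}\quad(r\ge t).
\]
The integral $\int_0^T\vartheta(t,r)^2dr$ is bounded in $t$. For $r<t$ we have $\int_r^t\vartheta(t,u)^2du=-\log(1-\int_r^t\mu(u,t)du)$, and therefore
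\begin{equation}\label{hazard}
\vartheta(t,r)^2\exp\Big(-\int_r^t\vartheta(t,u)^2du\Big)=\mu(r,t).
\end{equation}
Let $U(t,r)=\exp\big(i\int_0^r\vartheta(t,u)\,dW(u)\big)$ and $c(t)=(p(t)e^{-\Lambda(t,T)})^{1/2}$. For $t\in J$ set
\begin{gather*}
\psi_n(t)=c(t)U(t,T),\qquad f_n=-iL_2(t,s)\,z,\\
g_n=U(t,s)\Big((\lambda\one_D)(t,s)|y|^2+\alpha(t,s)|z|^2+(\beta\one_D)(t,s)|\zeta|^2\Big)^{1/2},
\end{gather*}
and let all three vanish for $t\notin J$. Then $\E\int|\psi_n|^2dt\le1$.

The square root is a seminorm in $(y,z,\zeta)$, and $|U|=1$. Hence $(f_n,g_n)$ satisfies (H2), even with $(\lambda\one_D,\beta\one_D)$ in place of $(\lambda,\beta)$. For these kernels the operator in \eqref{C} is nilpotent, so its radius is zero. By Theorem \ref{main}, the equation with generator $(f_n,g_n)$ has a unique M-solution for every free term. We now find it for $\psi_n$.

\emph{Step 2: the amplitude.} For $t\in J$ consider the real equation, adapted to $(\cF^B_{r,T})$,
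\begin{equation}\label{amp}
\xi(t,r)=c(t)+\int_r^T\big(L_2\vartheta-\tfrac12\vartheta^2\big)\xi(t,s)\,ds+\int_r^T\gamma(t,s)\dB(s),\qquad t\le r\le T,
\end{equation}
where
\[
\gamma(t,s)=\big(\alpha\vartheta^2\,\xi(t,s)^2+(\lambda+\beta\mu)\one_D\,\xi(s,s)^2\big)^{1/2}.
\]
The deterministic coefficients are evaluated at $(t,s)$, and $\xi(s,s)=0$ for $s\notin J$.

The diagonal value $\xi(s,s)$ enters only for $s\ge t+\delta$. We can thus treat successive subintervals of $J$ of length less than $\delta$, from right to left. We show inductively that \eqref{amp} is solvable for a.e.\ $t$ and that $\E\xi(t,t)^2=m(t)$.

At each stage the diagonal term is already known, and $\E\int_t^T(\lambda+\beta\mu)\one_D\,\xi(s,s)^2ds<\infty$ for a.e.\ $t$ by \eqref{meq}. In reversed time, \eqref{amp} is an It\^o equation. The Lipschitz coefficient of its drift is integrable, and that of its diffusion is square integrable. Picard iteration gives a continuous square integrable solution, measurable in $t$. By the choice of $\vartheta$,
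\[
2L_2\vartheta-(1-\alpha)\vartheta^2=\frac{L_2^2}{1-\alpha}.
\]
It\^o's formula therefore shows that $M(r)=\E\xi(t,r)^2$ satisfies
\[
-M'(r)=\frac{L_2(t,r)^2}{1-\alpha(t,r)}\,M(r)+\big[(\lambda+\beta\mu)\one_D\big](t,r)\,m(r),\qquad M(T)=c(t)^2 .
\]
Solving this equation and using \eqref{meq}, we get
\[
M(t)=p(t)+\int_t^T\big[e^\Lambda(\lambda+\beta\mu)\one_D\big](t,s)\,m(s)\,ds=m(t).
\]
This completes the induction. Since $M$ is nonincreasing, we also have $\E\xi(t,r)^2\le m(t)$ for $r\ge t$.

\emph{Step 3: the solution.} For $t\notin J$ put $Y_n(t)=0$ and $Z_n(t,\cdot)=0$. For $t\in J$ put $Y_n(t)=U(t,t)\xi(t,t)$ and
\[
Z_n(t,r)=\begin{cases}
i\vartheta(t,r)U(t,r)\,\xi(t,r),&r\ge t,\\[2pt]
i\vartheta(t,r)U(t,r)\exp\big(-\frac12\int_r^t\vartheta(t,u)^2du\big)\,\xi(t,t),&r<t.
\end{cases}
\]
By Step 2, $(Y_n,Z_n)\in\cH^2$. The process $N(r)=U(t,r)\exp(-\frac12\int_r^t\vartheta(t,u)^2du)$, $r\le t$, satisfies $dN=i\vartheta N\,dW$ and $N(t)=U(t,t)$. As $\xi(t,t)$ is $\cG_0$-measurable, \eqref{M} holds.

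By \eqref{hazard}, for $(t,s)\in D$,
\[
|Y_n(s)|^2=\xi(s,s)^2,\qquad|Z_n(s,t)|^2=\mu(t,s)\,\xi(s,s)^2 .
\]
Also $|Z_n(t,s)|^2=\vartheta(t,s)^2\xi(t,s)^2$ for $t\in J$ and $s\ge t$. Thus, along $(Y_n,Z_n)$, the generator takes the values $f_n=L_2\vartheta U\xi$ and $g_n=U\gamma$. Apply \eqref{prod} with $X=U(t,\cdot)$, $x_1=-\frac12\vartheta^2U$ and $x_2=i\vartheta U$:
\[
Y_n(t)=\psi_n(t)+\int_t^TL_2\vartheta U\xi\,ds+\int_t^TU\gamma\dB-\int_t^TZ_n(t,s)\,dW(s).
\]
So $(Y_n,Z_n)$ is the M-solution for $(\psi_n,f_n,g_n)$, and $\E\int|Y_n|^2dt=\int m\,dt\ge4^n$.

\emph{Step 4: combining the intervals.} Put $f=\sum_{n\ge1}f_n$, $g=\sum_{n\ge1}g_n$ and $\psi=\sum_{n\ge1}2^{-n}\psi_n$. The $J_n$ are disjoint, so (H2) holds with $f_0=g_0=0$, and $\psi\in L^2_{\cF_T}$.

Suppose that $(Y,Z)$ is an M-solution. For $t\in J_n$, the generator involves $Y(s)$ and $Z(s,t)$ only when $s\in J_n$. Hence $\one_{J_n}(t)(Y(t),Z(t,s))$ is an M-solution for $(2^{-n}\psi_n,f_n,g_n)$. By positive homogeneity and the uniqueness in Step 1, it equals $2^{-n}(Y_n,Z_n)$. Then $\E\int_{J_n}|Y|^2dt\ge1$ for every $n$, which contradicts $Y\in L^2_\bF$.
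\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
If $\|\alpha\|_\infty\ge1$, use Proposition \ref{pa}. Otherwise $\rho(e^\Lambda\lambda,e^\Lambda\beta)\ge1$. Under (H3), Corollary \ref{cor} gives $\rho(0,\beta)\ge1$, and Proposition \ref{pb} applies. If $k\ge2$, Proposition \ref{pc} applies.
\end{proof}

\subsection{Examples}

\begin{example}
The scalar equation
\[
Y(t)=\operatorname{sgn}W(t)+\int_t^TZ(s,t)\dB(s)-\int_t^TZ(t,s)\,dW(s)
\]
satisfies \eqref{old} with $\alpha=1$ and has no M-solution, however small $T$ is. To see this, let $c_n$ be the coefficients of $\operatorname{sgn}$ in the orthonormal Hermite basis. In \eqref{chaos} we have $\|h_n\|^2=Tc_n^2$ and $b_n=n+1$. If $\sum_n(n+1)c_n^2$ were finite, $\operatorname{sgn}$ would belong to the Gaussian Sobolev space of order one and would have a continuous version.
\end{example}

\begin{example}
Assume (H1), (H3) and $\|\alpha\|_\infty<1$. In every dimension, all equations satisfying (H2) are solvable if and only if $\rho(0,\beta)<1$.

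If $\beta$ is continuous, then $\rho(0,\beta)=\max_t\beta(t,t)$. Indeed, $\rho_I(0,\beta)$ lies between the infimum and the supremum of $\beta$ on $\Delta\cap I^2$, and Lemma \ref{radius}(ii) applies to arbitrarily fine partitions.

If $\beta(t,s)=p(t)q(s)$ with bounded Borel $p,q\ge0$, the product in \eqref{C0} equals $p(t_0)q(t_n)\prod_{j=1}^{n-1}(pq)(t_j)$. Hence $\rho(0,\beta)=\|pq\|_\infty$. Take $p=N\one_E$ and $q=\one_{E^c}$, where both $E$ and $E^c$ meet every interval in positive measure. Then $\rho(0,\beta)=0$, although $\beta$ has essential supremum $N$ near every point of the diagonal.
\end{example}

\begin{example}
Let $\alpha<1$ and $\beta$ be constant, and let $L_1,L_3$ satisfy (H1). The following two conditions are sufficient for every $k$, and necessary in the sense of Theorem \ref{nec} for $k\ge2$.

(a) Let $L_2$ be bounded and $\lambda(t,s)=c/s$. Then $\cT_{\lambda,\beta}1=c+\beta$. By Lemma \ref{radius}(iv), condition \eqref{C} reads $c+\beta<1$.

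(b) Let $\lambda$ be bounded and $L_2(t,s)=c/\sqrt{T-t}$, a kernel of the type considered in \cite[Example 2.1]{WZ}. Then $\Lambda(t,s)=\frac{c^2}{1-\alpha}\cdot\frac{s-t}{T-t}$, and the radius equals $\rho(0,e^\Lambda\beta)$ by Lemma \ref{radius}(iii). For every $\varepsilon>0$ and $n$, the chains with $T-t_j<\varepsilon(T-t_{j-1})$ for all $j$ form a set of positive measure. So \eqref{C} reads
\[
\beta\exp\Big(\frac{c^2}{1-\alpha}\Big)<1 .
\]
Here the size of the drift changes the admissible size of the noise coefficient.
\end{example}

\begin{remark}
Theorem \ref{nec} concerns the class of all generators with given kernels. An individual equation may be solvable although \eqref{C} fails. We do not claim that the conditions on $L_1$ and $L_3$ are necessary. For $k=1$ without (H3), Propositions \ref{pa} and \ref{pb} show that \eqref{C0} is still necessary, but we do not know whether \eqref{C} is.
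\end{remark}

\begin{thebibliography}{99}

\bibitem{Bon} F.~F. Bonsall, Linear operators in complete positive cones, \emph{Proc. London Math. Soc.} (3) 8 (1958), 53--75.

\bibitem{Dj} J. \DJ or\dj evi\'c, Backward doubly stochastic integral equations of the Volterra type and some related problems, \emph{Commun. Math. Stat.} (2023).

\bibitem{EH} N. El Karoui and S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. Ser. 364, Longman, 1997.

\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Ham} Y. Hamaguchi, Variation of constants formulae for forward and backward stochastic Volterra integral equations, arXiv:2112.01277.

\bibitem{KR} N.~V. Krylov and B.~L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

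\bibitem{Lin} J. Lin, Adapted solution of a backward stochastic nonlinear Volterra integral equation, \emph{Stochastic Anal. Appl.} 20 (2002), 165--183.

\bibitem{MN} J. Mallet-Paret and R.~D. Nussbaum, Eigenvalues for a class of homogeneous cone maps arising from max-plus operators, \emph{Discrete Contin. Dyn. Syst.} 8 (2002), 519--562.

\bibitem{Owo} J.-M. Owo, Backward doubly stochastic integral equations of the Volterra type, arXiv:0909.3614.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994), 209--227.

\bibitem{SWX} Y. Shi, J. Wen and J. Xiong, Backward doubly stochastic Volterra integral equations and applications to optimal control problems, arXiv:1906.10582.

\bibitem{WaS} T. Wang and Y. Shi, Solvability of general backward stochastic Volterra integral equation with non-Lipschitz coefficients, arXiv:1001.3557.

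\bibitem{WZ} T. Wang and M. Zheng, Singular backward stochastic Volterra integral equations in infinite dimensional spaces, arXiv:2312.04094.

\bibitem{WS} J. Wen and Y. Shi, Symmetrical martingale solutions of backward doubly stochastic Volterra integral equations, arXiv:1909.04292.

\bibitem{YWG} B. Yang, J. Wu and T. Guo, Well-posedness and regularity of mean-field backward doubly stochastic Volterra integral equations and applications to dynamic risk measures, arXiv:2310.07319.

\bibitem{Yong} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008), 21--77.

\end{thebibliography}

\end{document}
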